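# Simplicial Partitioning for Global Optimization: The Best Edge Ratio of Fine Tetrahedral Partitions and the Asymptotically Best Spacing in the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract—**The simplicial P-algorithm assumes that partitioning keeps the ratio of the longest to the shortest edge of every simplex below a constant. We investigate how regular a partition can be. For $n\ge3$, every sufficiently fine partition of an $n$-dimensional convex polytope, face-to-face or not, contains a simplex with edge ratio at least $2/\sqrt3$. For $n=3$ this value is attained with a suitable initial tetrahedron. In high dimensions we consider a stricter characteristic, the ratio of the longest edge of a partition to the smallest distance between its vertices. Its infimum over all partitions of the $n$-cube is proved to be $(1+o(1))\sqrt{2\ln n/\ln\ln n}$. The upper bound is achieved by arbitrarily fine Delaunay partitions, and it also bounds their edge ratio. For the standard partition of the cube, both ratios equal $\sqrt n$.

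**Keywords—**Global optimization, Partitioning, Simplices, Delaunay triangulation, Lower bounds.

## 1. INTRODUCTION

A multidimensional P-algorithm based on simplicial partitioning was proposed by A. Žilinskas and J. Žilinskas [1]. Its trial points are the vertices of the simplices. Its statistical model is defined on a regular simplex, and any other simplex is treated as a regular one with the same perimeter. The descendants should therefore be nearly regular, and it is assumed in [1] that their edges satisfy $d_{\max}/d_{\min}\le\Gamma$. The possible values of $\Gamma$ are not determined there, and implementation for $n>3$ is left for further work.

The classical partitioning of a cube is due to Freudenthal and Kuhn [2,3]. Its edge ratio is $\sqrt n$, and we know of no earlier bound of smaller order for the cube. Related partitions of the whole space are investigated in [4,5]. Bisection of the longest edge, also used in [1], may produce degenerating simplices [6].

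In three dimensions, Sommerville's tetrahedron [7] is favoured by the comparisons in [8], and it has the least surface area among the face-to-face tetrahedral tiles of a given volume [9]. These results do not give a lower bound for partitions that mix arbitrary shapes and sizes. Mixing can be advantageous. For example, it allows all dihedral angles to be acute [10,11], while Sommerville's tetrahedron has two right dihedral angles.

Without a boundary, high dimension causes no loss of regularity of this kind. The Delaunay partition of a maximal 1-separated subset of $\mathbb R^n$ has all edge lengths in $[1,2]$; this is the principle of the meshes in [12]. Similarly, a greedy design in any compact set has a covering radius at most twice its packing radius [13]. However, the vertices of a partition of a polytope satisfy an additional condition: every face has to be approximated by points *of that face*. A related condition, quantization of a vector without enlarging its support, was studied for Banach spaces in [14].

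The aim of the present paper is to establish two sharp bounds.

*First.* For $n\ge3$, no partitioning of a convex polytope that reduces all diameters to zero can have $\Gamma<2/\sqrt3$. For $n=3$, the semiregular partitioning of [1] attains this value when started from Sommerville's tetrahedron.

*Second.* Among partitions of the $n$-cube, the best ratio of the longest edge to the smallest distance between trial points is asymptotically
$$\sqrt{\frac{2\ln n}{\ln\ln n}}.$$
Thus the boundary rules out a bound independent of the dimension, but the loss is much smaller than $\sqrt n$. The upper bound applies to the edge ratio of individual simplices too. The lower bound is proved only for the stricter ratio just described.

## 2. REGULARITY OF A PARTITION

Let $A$ be an $n$-dimensional convex polytope. A *partition* $\mathcal P$ of $A$ is a finite family of $n$-simplices with disjoint interiors and with union $A$. As in [1], it need not be face-to-face. Let $D$ be the length of the longest edge in $\mathcal P$, and let $\rho$ be the smallest distance between two distinct vertices of $\mathcal P$. The *edge ratio* and the *spacing ratio* are
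$$\Gamma(\mathcal P)=\max_{S\in\mathcal P}\frac{d_{\max}(S)}{d_{\min}(S)},\qquad \Lambda(\mathcal P)=\frac D\rho .$$
Clearly $\Gamma(\mathcal P)\le\Lambda(\mathcal P)$.

A face-to-face partition is *Delaunay* if no vertex lies strictly inside the circumsphere of a simplex. Every finite set with convex hull $A$ is the vertex set of such a partition [15]. In a Delaunay partition two closest vertices are joined by an edge, so $\Lambda$ is the ratio of the longest to the shortest edge of the whole partition.

Let a simplex $S$ have vertices $\omega_i$, circumcentre $x_S$ and circumradius $R_S$. For $x\in S$ with barycentric coordinates $\nu_i$, expansion of the squares gives
$$R_S^2-\|x-x_S\|^2=\sum_i\nu_i\|\omega_i-x\|^2=\sum_{i<j}\nu_i\nu_j\|\omega_i-\omega_j\|^2. \tag{1}$$
For a regular simplex, (1) is proportional to the variance of the statistical model in [1]. For general simplices it is used as a measure of uncertainty in [16]. Denote by $\sigma^2$ the maximum of (1) over all $S\in\mathcal P$ and $x\in S$.

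**LEMMA 1.** *We have $\sigma^2\le D^2/2$. Every point of a face $F$ of $A$ is within distance $\sigma$ of a vertex of $\mathcal P$ that belongs to $F$.*

**PROOF.** The first statement follows from $\sum_{i<j}\nu_i\nu_j\le1/2$. If $x\in F\cap S$, then every $\omega_i$ with $\nu_i>0$ belongs to $F$. The second statement follows from the middle expression in (1). ∎

## 3. THREE-DIMENSIONAL PARTITIONING

Sommerville's tetrahedron $T$ has vertices $(\pm1,0,0)$ and $(0,\pm1,1)$. Two opposite edges have length $2$, and the other four have length $\sqrt3$.

The semiregular partitioning cuts off four half-sized corners. Divide the remaining octahedron into four tetrahedra around the segment from $(0,0,0)$ to $(0,0,1)$. The other vertices of the octahedron are $(\pm\frac12,\pm\frac12,\frac12)$, so each of these tetrahedra has two opposite edges of length $1$ and four of length $\sqrt3/2$. Hence all eight descendants are similar to $T$, as is well known [17]. Embedding the feasible region in a copy of $T$ therefore gives $\Gamma=2/\sqrt3$ at all iterations. We show that this cannot be improved.

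**LEMMA 2.** *Let a tetrahedron $S$ have edge ratio at most $2/\sqrt3$. Then:*

*(a) its dihedral angles are at most $\pi/2$, and they are all smaller than $\pi/2$ unless $S$ is similar to $T$;*

*(b) its dihedral angles are at least $\arccos(7/13)$;*

*(c) every triangular face has an edge with dihedral angle at least $\arccos(1/\sqrt6)$.*

**PROOF.** Scale $S$ so that its squared edge lengths belong to $[3,4]$. Consider an edge with squared length $a$ and dihedral angle $\theta$. Take its line as an axis, with the origin at its midpoint. Let the other two vertices have axial coordinates $s_1,s_2$ and distances $h_1,h_2$ from the axis. Their squared distances to the ends of the edge are $h_j^2+s_j^2+a/4\pm\sqrt a\,|s_j|$. Therefore
$$|s_j|\le\frac1{2\sqrt3},\qquad h_j^2+s_j^2\ge3-\frac a4+\sqrt3\,|s_j|,\qquad 2\le h_j^2\le\frac{13}4-\sqrt3\,|s_j|. \tag{2}$$
The opposite edge has squared length
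$$c=(s_1-s_2)^2+h_1^2+h_2^2-2h_1h_2\cos\theta. \tag{3}$$

(a) By (2) and (3),
$$2h_1h_2\cos\theta\ge\Big(6-\frac a2-c\Big)+\Big(\sqrt3\,(|s_1|+|s_2|)-2|s_1s_2|\Big).$$
Both brackets are nonnegative. If $\cos\theta=0$, then $a=c=4$, $s_1=s_2=0$ and $h_1^2=h_2^2=2$, so $S$ is congruent to $T$.

(b) Put $u_j=13/4-h_j^2$, so that $\sqrt3\,|s_j|\le u_j\le5/4$. By (2),
$$(s_1-s_2)^2\le2(s_1^2+s_2^2)\le\frac{u_1+u_2}3,\qquad (h_1-h_2)^2=\frac{(u_1-u_2)^2}{(h_1+h_2)^2}\le\frac5{32}(u_1+u_2).$$
If $\cos\theta>7/13$, then (3) gives
$$c<(s_1-s_2)^2+\frac6{13}(h_1^2+h_2^2)+\frac7{13}(h_1-h_2)^2\le3-\Big(\frac6{13}-\frac13-\frac{35}{416}\Big)(u_1+u_2)\le3,$$
a contradiction.

(c) Let the chosen face have squared sides $a_1,a_2,a_3$ and area $B$. Weitzenböck's inequality states that $B\le(a_1+a_2+a_3)/(4\sqrt3)$. By (2), the other face at the $i$th side has squared height at least $2\ge a_i/2$. Its area $B_i$ is thus at least $a_i/(2\sqrt2)$. If $\theta_i$ is the dihedral angle at the $i$th side, projection onto the chosen face gives
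$$\sum B_i\cos\theta_i=B\le\frac1{\sqrt6}\sum B_i .$$
Hence $\cos\theta_i\le1/\sqrt6$ for some $i$. ∎

**THEOREM 1.** *Let $\mathcal P$ be a partition of a three-dimensional convex polytope $A$ with $\Gamma(\mathcal P)\le2/\sqrt3$. Then every tetrahedron that has a triangular face in the relative interior of a facet of $A$ is similar to $T$.*

*Consequently, for any convex polytope of dimension $n\ge3$, all partitions with sufficiently small $D$ satisfy $\Gamma(\mathcal P)\ge2/\sqrt3$.*

**PROOF.** Suppose that such a tetrahedron $S$ is not similar to $T$. By Lemma 2, its face on the boundary has an edge $E$ with dihedral angle
$$\arccos(1/\sqrt6)\le\theta<\pi/2 .$$
Choose an inner point $x$ of $E$ such that every face plane of a tetrahedron of $\mathcal P$ passing through $x$ contains $E$. Only finitely many points are excluded by this condition.

Near $x$, the polytope $A$ is a half-space. Each tetrahedron containing $x$ is locally a half-space or a wedge around the line of $E$. The first case is impossible, since that tetrahedron would overlap $S$. Thus the dihedral angles of the wedges sum to $\pi$. By Lemma 2(a), there are at least two wedges besides $S$. By Lemma 2(b),
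$$\arccos\frac1{\sqrt6}\le\theta\le\pi-2\arccos\frac7{13}=\arccos\frac{71}{169}.$$
This is false, because $6\cdot71^2=30246>28561=169^2$.

For the last statement, note that a partition induces a partition of each facet, consisting of faces of its simplices. Neither $\Gamma$ nor $D$ increases. Passing to a facet $n-3$ times, we obtain a partition of a fixed three-dimensional face. If $D$ is small enough, the induced partition of a facet of this face has a triangle in its relative interior. By the first statement, $\Gamma<2/\sqrt3$ is impossible. ∎

## 4. LOWER BOUND IN HIGH DIMENSIONS

Put
$$L=\frac{\ln n}{\ln\ln n},\qquad\text{so that}\qquad(\ln n)^L=n .$$
Two initial coverings are used in [1]: the feasible region is either partitioned or embedded in a simplex. The next theorem treats the cube and the regular simplex.

**THEOREM 2.** *Let $\mathcal P$ be any partition of the $n$-cube, or a partition of the regular $n$-simplex with unit edges for which $D\le1/(2n)$. Then*
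$$\sigma^2\ge(1-o(1))\,L\rho^2,\qquad\Lambda(\mathcal P)\ge(1-o(1))\sqrt{2L},$$
*where $o(1)$ tends to zero as $n\to\infty$, uniformly in $\mathcal P$.*

**PROOF.** By Lemma 1 it suffices to prove the first inequality. Consider the cube, and scale it to $[0,M]^n$ so that $\rho=1$. The vertices of the cube are vertices of $\mathcal P$, so $M\ge1$. We may assume that $\sigma^2\le L$. Fix $0<\varepsilon<1/10$, and let $n$ be sufficiently large depending only on $\varepsilon$.

We place copies of one test point in many faces. If the vertices approximating them had too many small nonzero coordinates, two of these vertices would be too close.

*The test points.* Put $C=(2+1/\varepsilon)\exp(2/\varepsilon^2)$ and $m=\lceil CL\rceil$. Define $w\in[0,1]^m$ by
$$w_i=\varepsilon\sqrt{\frac L{L+i}},\qquad i=1,\dots,m.$$
Comparison with an integral gives
$$\sum_{L/\varepsilon<i\le m}w_i^2\ge\varepsilon^2L\ln\frac{L+m}{L+L/\varepsilon+1}>L. \tag{4}$$

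For an $m$-element set $I\subset\{1,\dots,n\}$, let $y_I$ have the coordinates $w_1,\dots,w_m$ at the elements of $I$, taken in increasing order, and zeros elsewhere. By Lemma 1 there is a vertex $v_I$ that vanishes outside $I$ and satisfies $\|v_I-y_I\|\le\sigma$. Its coordinates in $I$ form a nonnegative vector $a^I\in\mathbb R^m$ with $\|a^I-w\|\le\sigma$.

Let $J\subset\{1,\dots,m\}$ be the support of $a^I$, and let $k=|J|$. Since $w_i$ decreases, (4) implies $k>L/\varepsilon$. Put $t=\lceil k/(2L)\rceil+1$. Then
$$t\le(1+4\varepsilon)\frac k{2L}\le\varepsilon k,\qquad t\le C+2. \tag{5}$$
Let $J_0\subset J$ be the positions of the $t$ smallest nonzero entries of $a^I$, with ties broken arbitrarily.

*Two similar vertices.* There are at most $3^m$ pairs $(J,J_0)$. Fix the pair that occurs for the most sets $I$; this also fixes $k$ and $t$. The corresponding vectors $a^I$ lie in a $k$-dimensional ball of radius $\sqrt L$. By the usual volume estimate, this ball is covered by at most
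$$(1+4\sqrt L/\varepsilon)^k\le(\ln n)^{k/2}=n^{k/(2L)}$$
sets of diameter at most $\varepsilon$. Hence there is a family of at least $\binom nm3^{-m}n^{-k/(2L)}$ sets $I$ with the same pair $(J,J_0)$ and with vectors $a^I$ pairwise within distance $\varepsilon$.

This family has more than $\binom n{m-t}$ members. Indeed, $m=o(\ln n)$ and $t$ is bounded, so
$$\frac{\binom nm}{\binom n{m-t}}\,3^{-m}n^{-k/(2L)}\ge\Big(\frac n{2m}\Big)^t3^{-m}n^{-k/(2L)}\ge\frac n{3^m(2m)^t}=n^{1-o(1)}. \tag{6}$$
Therefore two different members $I,I'$ have the same elements at all $m-t$ positions outside $J_0$. Their elements at the positions in $J_0$ form different sets and carry nonzero coordinates. Thus $v_I\ne v_{I'}$. Since all coordinates are nonnegative,
$$1\le\|v_I-v_{I'}\|^2\le\varepsilon^2+\sum_{i\in J_0}(a_i^I)^2+\sum_{i\in J_0}(a_i^{I'})^2 .$$

*The estimate.* One of the two sums, say the first, is at least $(1-\varepsilon^2)/2$. By the definition of $J_0$ and by (5), every $i\in J\setminus J_0$ satisfies
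$$(a_i^I)^2\ge\frac{1-\varepsilon^2}{2t}\ge(1-5\varepsilon)\frac Lk .$$
At least $(1-2\varepsilon)k$ of these positions satisfy $i>\varepsilon k$, and for them $w_i^2\le\varepsilon L/k$. Consequently
$$\sigma^2\ge\|a^I-w\|^2\ge(1-2\varepsilon)\big(\sqrt{1-5\varepsilon}-\sqrt\varepsilon\big)^2L .$$
Since $\varepsilon$ is arbitrary, the statement for the cube follows.

*The regular simplex.* After scaling to $\rho=1$, write the simplex as
$$\{(x_0,\dots,x_n):\ x_i\ge0,\ x_0+\dots+x_n=M\}.$$
The assumption on $D$ gives $M\ge n$. Supply each $y_I$ with the coordinate $x_0=M-\sum w_i\ge0$, and take $v_I$ vanishing outside $I\cup\{0\}$. Define $a^I$, $J$ and $J_0$ as before, without the coordinate $x_0$. Include this coordinate only in the covering step, where the ball now has dimension $k+1$. This costs a factor of at most $\sqrt{\ln n}$, which is absorbed by (6). The rest of the proof is unchanged. ∎

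## 5. CONSTRUCTION OF ASYMPTOTICALLY OPTIMAL PARTITIONS

The preceding proof suggests keeping the trial points of a $k$-dimensional face at a distance of about $\sqrt{L/k}$ from the boundary of that face. We show that this leads to a matching upper bound.

Let $R>0$ be a parameter, and put
$$\eta_k=\frac R{\sqrt k},\qquad\gamma=(n+1)^{1/(2R^2)},\qquad r=300\gamma. \tag{7}$$
Let $Q=[0,M]^n$, where $M\ge6R+r$. A $k$-dimensional face of $Q$ has $k$ free coordinates, and each of the others is fixed at $0$ or $M$. The *core* of the face consists of its points whose free coordinates all belong to $[\eta_k,M-\eta_k]$. A vertex of $Q$ is its own core. Let $X$ be the union of the cores of all faces, including $Q$ itself.

The points are chosen by a greedy volume argument, as in Gilbert's bound for codes [18]. The purpose of the cores is to limit the number of faces that can obstruct a choice.

**LEMMA 3.** *Let $V_0\subset[0,1]^n$ be finite. For all sufficiently large $M$ there is a finite set $V\subset X$, containing $MV_0$ and the vertices of $Q$, such that:*

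*(a) the distances between distinct points of $V$ are at least $1$;*

*(b) every point of a core is within distance $2r$ of a point of $V$ in the same core.*

**PROOF.** Add the vertices of the unit cube to $V_0$. For large $M$, the points of $MV_0$ belong to $X$ and are more than $2r+2$ apart. We start with these points.

For every $k\ge1$, divide each $k$-dimensional core into cubic cells with side between $r/\sqrt k$ and $2r/\sqrt k$. Their diameters are at most $2r$. We visit the cells in order of nondecreasing dimension and add one point in each. This ensures (b). It remains to show that (a) can be maintained.

Let $B$ be the current cell, and let $I$ be its set of free coordinates, $|I|=k$. Call an earlier point an *obstacle* if its distance from $B$ is less than $1$. At most one obstacle belongs to $MV_0$. Any other obstacle $q$ lies in the core of a face $G$ with a set $J$ of free coordinates, where $1\le|J|\le k$.

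In every coordinate of $I\setminus J$ and of $J\setminus I$, the point $q$ differs from all points of $B$ by at least $\eta_k$. Also $|I\setminus J|\ge|J\setminus I|$. Therefore
$$|J\setminus I|<\frac1{2\eta_k^2}=\frac k{2R^2},$$
and there are at most $(n+1)^{k/(2R^2)}=\gamma^k$ possible sets $J\setminus I$. Outside $I\cup J$, the fixed coordinates of $G$ agree with those of $B$. Each coordinate in $I$ is either free, equal to $0$, or equal to $M$ on $G$. Hence there are at most $(3\gamma)^k$ possible faces $G$.

The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. If $\dim G=l$, then the cells of $G$ whose points are obstacles lie in a ball of radius $4r+1\le5r$, and each has volume at least $(r/\sqrt l)^l$. Their number is at most $(5\sqrt{2\pi e})^l\le21^k$.

Thus there are at most $(63\gamma)^k+1\le(64\gamma)^k$ obstacles. The unit balls around them cover a part of $B$ whose $k$-dimensional volume is at most
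$$\Big(\frac{64\sqrt{2\pi e}\,\gamma}{\sqrt k}\Big)^k<\Big(\frac r{\sqrt k}\Big)^k .$$
This is less than the volume of $B$, so an admissible point exists. ∎

Every point of $Q$ is within distance $R$ of $X$, and the triangle inequality would give edges of length about $2R$. The next lemma replaces $2$ by the sharp constant $\sqrt2$.

**LEMMA 4.** *Let $y\in Q$, and let $\delta$ be its distance from $X$.*

*(a) We have $\delta\le R$, and this distance is attained in the smallest face of $Q$ containing $y$.*

*(b) Let $0\le\Delta\le3R^2$ and $b\ge2$. If the squared distances of $p,q\in X$ from $y$ are at most $\delta^2+\Delta$, then*
$$\|p-q\|\le\sqrt{2R^2+R^2/b+b\Delta}+2\sqrt\Delta .$$

**PROOF.** By the symmetry of $X$ we may assume that all $y_i\le M/2$. For $I\subset\{1,\dots,n\}$, let $F_I$ be the face on which the coordinates outside $I$ vanish. The point $y^I$ of its core nearest to $y$ has coordinates $\max(y_i,\eta_{|I|})$ for $i\in I$. Put $f(I)=\|y^I-y\|^2$. Then $f(\emptyset)=\|y\|^2$, and for $I\ne\emptyset$,
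$$f(I)=\|y\|^2+R^2-\sum_{i\in I}g(\eta_{|I|},y_i),\qquad g(\eta,x)=\begin{cases}2\eta x,&0\le x\le\eta,\\ \eta^2+x^2,&x\ge\eta.\end{cases} \tag{8}$$
We will use the relations
$$\frac{\partial g}{\partial\eta}=2\min(\eta,x),\qquad g(\eta,x)\ge\max(x^2,2\eta x). \tag{9}$$

(a) If $I$ is the support of $y$, then $f(I)\le R^2$, so $\delta\le R$. Every face not of the form $F_I$ is at distance at least $M/2\ge3R$ from $y$. Hence $\delta^2=\min_If(I)$. By (8) and (9), deleting from $I$ the indices with $y_i=0$ does not increase $f(I)$. This proves (a).

(b) The points $p,q$ are within $2R$ of $y$. Thus they lie in the cores of some faces $F_I,F_J$, and we may assume $|J|\le|I|$. We have $f(I),f(J)\le\delta^2+\Delta$. Since the cores are convex,
$$\|p-y^I\|^2\le\|p-y\|^2-f(I)\le\Delta,$$
and likewise $\|q-y^J\|^2\le\Delta$. It remains to prove that
$$\|y^I-y^J\|^2\le2R^2+R^2/b+b\Delta. \tag{10}$$
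If $J=\emptyset$, the left side is at most $\|y\|^2+R^2\le2R^2+\Delta$.

Otherwise put $K=I\cup J$ and
$$u=\eta_{|K|}\ \le\ s=\eta_{|I|}\ \le\ t=\eta_{|J|},\qquad\beta=\min\Big(b,\frac s{s-u}\Big),$$
with $\beta=b$ if $s=u$. Since $|K|\le2|I|$, we have $u\ge s/\sqrt2$, and so $\beta\ge2$. The inequality $\sqrt{|K|}\le\sqrt{|I|}+\sqrt{|J|}$ means that $1/u-1/s\le1/t$. Therefore
$$\beta=b\qquad\text{or}\qquad\beta u\ge t. \tag{11}$$
By (9) and the choice of $\beta$, for all $x\ge0$,
$$\beta\big(g(s,x)-g(u,x)\big)\le2s\min(s,x). \tag{12}$$

Consider
$$E=\|y^I-y^J\|^2-(\beta-1)\big(f(I)-f(K)\big)-\big(f(J)-f(K)\big).$$
By (8), $E$ is a sum of terms $E_i$ over $i\in K$. We estimate them in three cases, writing $x=y_i$.

If $i\in I\setminus J$, then (12) gives
$$E_i=\max(x,s)^2-g(s,x)+\beta\big(g(s,x)-g(u,x)\big)\le s^2 .$$

If $i\in I\cap J$, then
$$E_i=\Big[\big(\max(x,t)-\max(x,s)\big)^2+g(t,x)-g(s,x)\Big]+\beta\big(g(s,x)-g(u,x)\big).$$
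For $x\ge s$ the square bracket equals $t^2-s^2$. For $x<s$ it equals $(t-s)^2+2(t-s)x\le t^2-s^2$. By (12), $E_i\le s^2+t^2$.

If $i\in J\setminus I$, then
$$E_i=\max(x,t)^2+g(t,x)-\beta g(u,x)=t^2+2x\max(x,t)-\beta g(u,x).$$
If $x\ge t$ or $\beta u\ge t$, this is at most $t^2$, by (9) and $\beta\ge2$. Otherwise $\beta=b$ by (11), and $E_i\le t^2+2tx-bx^2\le t^2(1+1/b)$.

Summation gives
$$E\le|I|s^2+|J|t^2(1+1/b)=2R^2+R^2/b .$$
Since $f(K)\ge\delta^2$, both $f(I)-f(K)$ and $f(J)-f(K)$ are at most $\Delta$. Hence $\|y^I-y^J\|^2\le E+\beta\Delta$, which proves (10). ∎

**THEOREM 3.** *Let the parameters (7) satisfy $r\le R/4$. For every finite set $V_0\subset[0,1]^n$ there are Delaunay partitions of $[0,1]^n$ with arbitrarily small $D$, whose vertices include $V_0$, and for which*
$$\Gamma(\mathcal P)\le\Lambda(\mathcal P)\le\sqrt2\,R+7\sqrt{rR}. \tag{13}$$

**PROOF.** Take a Delaunay partition of $Q$ with the vertex set $V$ of Lemma 3. Let $z$ be the circumcentre of one of its simplices $S$; it may lie outside $Q$. Let $y$ be the point of $Q$ nearest to $z$, let $F$ be the smallest face containing $y$, and let $\delta$ be the distance from $y$ to $X$. The vector $z-y$ is orthogonal to $F$.

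By Lemmas 4(a) and 3(b), some $v\in V\cap F$ satisfies $\|v-y\|\le\delta+2r$. For every vertex $p$ of $S$, the convexity of $Q$ and the Delaunay property give
$$\|p-y\|^2+\|y-z\|^2\le\|p-z\|^2\le\|v-z\|^2=\|v-y\|^2+\|y-z\|^2 .$$
Thus $\|p-y\|^2\le(\delta+2r)^2\le\delta^2+5rR$.

Apply Lemma 4(b) with $\Delta=5rR$ and $b=\sqrt{R/r}\ge2$. Every edge of $S$ has length at most
$$\sqrt{2R^2+6R\sqrt{rR}}+2\sqrt{5rR}\le\sqrt2\,R+7\sqrt{rR}.$$
Since $\rho\ge1$, inequality (13) follows. It remains to scale by $1/M$, where $M$ may be arbitrarily large. ∎

**THEOREM 4.** *As $n\to\infty$, the infima over all partitions of the $n$-cube satisfy*
$$\inf_{\mathcal P}\Lambda(\mathcal P)=(1+o(1))\sqrt{\frac{2\ln n}{\ln\ln n}},\qquad\inf_{\mathcal P}\frac{\sigma^2}{\rho^2}=(1+o(1))\frac{\ln n}{\ln\ln n}.$$
*The same formulas hold if the partitions are required to be Delaunay, to have $D$ below any prescribed positive bound, and to have any prescribed finite subset of the cube among their vertices.*

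**PROOF.** The lower bounds are given by Theorem 2. For the upper bounds, fix $\varepsilon>0$ and take $R^2=(1+\varepsilon)L$. Then
$$r=(300+o(1))(\ln n)^{1/(2+2\varepsilon)}=o(R).$$
For large $n$, Theorem 3 gives partitions with all the required properties and with $\Lambda\le(1+o(1))\sqrt{2(1+\varepsilon)L}$. By Lemma 1, $\sigma^2/\rho^2\le\Lambda^2/2$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**REMARK 1.** Taking the previous trial points as $V_0$, one can pass to a finer partition without discarding any function value. However, the new simplices need not subdivide the old ones, so Theorem 3 does not define a rule for partitioning a single parent simplex.

**REMARK 2.** The growth in Theorem 4 is caused by the boundary. Take the Delaunay partition of a maximal separated subset of $\mathbb R^n$, and keep the simplices that meet the cube. They cover the cube with spacing ratio at most $2$ in every dimension, but some of their vertices lie outside it.

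## 6. CONCLUSIONS

In three dimensions, the smallest constant $\Gamma$ compatible with unlimited refinement of a convex polytope is $2/\sqrt3$. The semiregular partitioning of [1] attains it when started from Sommerville's tetrahedron. For the $n$-cube, the best spacing ratio is asymptotically $\sqrt{2\ln n/\ln\ln n}$. In particular, the order $\sqrt n$ of the edge ratio of the standard partition is far from optimal. The construction is asymptotic, and its constants are too large for it to be a practical method.

The best edge ratio of individual simplices in fine partitions of the $n$-cube is not determined here. The results place it between $2/\sqrt3$ and $(1+o(1))\sqrt{2\ln n/\ln\ln n}$. It would be interesting to know whether it is bounded, and whether a recursive partitioning can achieve an order smaller than $\sqrt n$.
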